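# Fréchet barycenters of measures without moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study barycenters of finitely many probability measures whose moments with respect to the cost may be infinite. For a general cost, Fréchet barycenters are shown to be stable under weak convergence of the measures, provided the limits are at finite cost from one another and have a moment of some positive order. This moment condition is sharp. For the cost $|x-y|^p$ on $\mathbb R^d$ it can be dropped, and the barycenter extends uniquely to absolutely continuous measures whose mutual cost, truncated at level $t$, is $o(\log t)$. For $p=2$ the logarithm is the exact threshold for the law of large numbers.

## 1. Introduction

Take $n\ge2$ probability measures $\mu_1,\dots,\mu_n$ on a space $\mathcal X$, positive weights $\lambda_i$ with sum one, and a cost function $c$. Put
$$J(\mu,\nu)=\inf\{\mathbb E\,c(X,Y): X\sim\mu,\ Y\sim\nu\}.$$
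A *Fréchet barycenter* is a measure at which $\sum_i\lambda_iJ(\mu_i,\cdot)$ attains a finite minimum. The notion goes back to Agueh and Carlier [1], and its consistency in Wasserstein spaces to Le Gouic and Loubes [2]. Kroshnin [3] passed to general costs and to the whole of $\mathcal P(\mathcal X)$, which falls into *classes* of measures at finite cost from one another. He showed that a barycenter exists exactly when the $\mu_i$ share a class, and studied its stability under convergence in cost.

The measures with $\int c(x,x_0)\,d\mu<\infty$ form just one class, $E_0$, and every empirical measure belongs to it. If the $\mu_i$ are, say, noisy versions of a Cauchy signal, their empirical measures stay at infinite quadratic cost from them, and these theorems do not apply. Does the barycenter of the samples still converge to the true one? Does it converge when the $\mu_i$ lie in different classes, so that the functional is identically infinite?

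For two measures the necessary tools are classical. Monotone maps are unique without moment assumptions [4, 5], and cyclically monotone plans are optimal [6, 7]. For three or more marginals, Griessler [8] proved optimality when the cost is dominated by a sum of integrable functions; see also [9]. For barycenters this confines us to $E_0$. Petrache [10] showed that optimality fails for some costs and asked for the right conditions. One obstacle is Simons' observation [11] that the mean of a sum is determined by the laws of the summands for two of them, but not for three.

We prove the following.

1. Inside any class having a moment of some positive order, barycenters are upper semicontinuous under *weak* convergence of the marginals. Hence barycenters of samples are consistent. No subpolynomial moment suffices.
2. For $c=|x-y|^p$, $p>1$, the same holds in *every* class. In particular, cyclical monotonicity implies optimality in the multi-marginal barycenter problem with arbitrary marginals.
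3. For these costs, with one marginal absolutely continuous, barycenters of samples converge even across classes, provided the cost truncated at level $t$ grows like $o(\log t)$. For $p=2$, growth of order $\log t$ allows almost sure divergence.

The proofs rest on an estimate that compares a monotone plan with an arbitrary coupling, one scale at a time. Its test functions may be viewed as a smoothed version, for many measures, of the level sets of a difference of potentials used in [4].

Section 2 identifies the weak limits of barycenters. The estimate is set up in Section 3 and sharpened for $\mathbb R^d$ in Section 4. The central results are in Section 5, and Section 6 shows that their hypotheses are sharp.

## 2. Weak limits of barycenters

### 2.1. Notations

The space $\mathcal X$ is Polish, with a base point $x_0$. The cost $c\ge0$ is continuous and vanishes exactly on the diagonal, and the sets $\{y:c(x_0,y)\le r\}$ are compact.

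**Assumption 2.1.** For every $\eta>0$ there is $C_\eta$ such that, for all $x,x',y,z$,
$$c(x,y)\le(1+\eta)c(x',y)+C_\eta\bigl(1+c(x,z)+c(x',z)\bigr).$$

This implies the weak triangle inequalities of [3], and follows from them together with the growth condition that [3, Section 5] uses for classes other than $E_0$. It holds for every positive power of a metric.

We write $\lambda=\min_i\lambda_i$, $\bar a=\sum_i\lambda_ia_i$ and $a\wedge b=\min(a,b)$. Constants $C$ may change from line to line. They depend on the cost and the weights, and subscripts show further dependence. A *tuple* is a point $\xi=(x_1,\dots,x_n,y)\in\mathcal X^{n+1}$.

If $y$ minimizes $\sum_i\lambda_ic(x_i,\cdot)$, comparison with $x_0$ and Assumption 2.1 give
$$c(x_0,y)\le C\Bigl(1+\sum_ic(x_i,x_0)\Bigr).\tag{2.1}$$
Thus the multi-marginal cost $c_*(x_1,\dots,x_n)=\min_y\sum_i\lambda_ic(x_i,y)$ is well defined and continuous.

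### 2.2. Equilibria

The next notion is that of Carlier and Ekeland [12], with no integrability required.

**Definition 2.2.** Let $\pi$ be a law on tuples with first $n$ marginals $\mu_1,\dots,\mu_n$. It is an *equilibrium* if there are Borel *potentials* $w_i:\mathcal X\to\mathbb R$ with $\sum_i\lambda_iw_i\equiv0$, and a Borel set $\Xi$ with $\pi(\Xi)=1$, such that
$$y\ \text{ minimizes }\ w_i+c(x_i,\cdot)\qquad\text{for all }\xi\in\Xi\text{ and all }i.$$
The last marginal of $\pi$ is then an *equilibrium barycenter*.

On $\Xi$ the point $y$ minimizes $\sum_i\lambda_ic(x_i,\cdot)$. One fixed tuple of $\Xi$ bounds each $w_i$ from below, and $\sum_i\lambda_iw_i=0$ then bounds it from above:
$$|w_i(z)|\le C_w\bigl(1+c(x_0,z)\bigr).\tag{2.2}$$

Call a set of tuples *monotone* if, for any of its elements $\xi^1,\dots,\xi^N$, any permutations $g_i$ of $\{1,\dots,N\}$ and any points $z_l$,
$$\sum_{l,i}\lambda_ic(x_i^l,y^l)\le\sum_{l,i}\lambda_ic(x_i^{g_i(l)},z_l).\tag{2.3}$$

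**Lemma 2.3.** *A law $\pi$ is an equilibrium iff its support is monotone.*

*Proof.* For tuples of $\Xi$, compare $y^{g_i(l)}$ with $z_l$ in the minimization of $w_i+c(x_i^{g_i(l)},\cdot)$ and add with weights $\lambda_i$. The potentials cancel and leave (2.3), which passes to the closure of $\Xi$.

Conversely, let the support be monotone. Its projection $\Gamma\subset\mathcal X^n$ is $c_*$-cyclically monotone: permuting coordinates among finitely many of its points never lowers the total cost. By [8, Lemma 2.5], for such a set there are $\varphi_i:\mathcal X\to[-\infty,\infty)$ with $\sum_i\lambda_i\varphi_i(x_i)\le c_*(x)$ everywhere and equality on $\Gamma$.

The functions $v_i(z)=\sup_x(\varphi_i(x)-c(x,z))$ are lower semicontinuous, exceed $-\infty$ and satisfy $\bar v\le0$, so they are finite. On the support, $v_i(y)=\varphi_i(x_i)-c(x_i,y)$ and $\bar v(y)=0$. Hence $w_i=v_i-\bar v$ are potentials. ∎

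**Theorem 2.4.** *Every Fréchet barycenter is an equilibrium barycenter. If $\mu_i^k\rightharpoonup\mu_i$ and $\nu^k$ is an equilibrium barycenter of $(\mu^k_i)_i$, then $\{\nu^k\}$ is tight and its partial limits are equilibrium barycenters of $(\mu_i)_i$. In particular, equilibrium barycenters always exist.*

*Proof.* Glue optimal plans between the $\mu_i$ and a Fréchet barycenter into a law $\pi$. It minimizes $\int\sum_i\lambda_ic(x_i,y)\,d\pi$ given the first $n$ marginals. If (2.3) failed on its support, it would fail on a product of neighbourhoods $O_l$. As in [5], take independent $\xi^l\sim\pi(\cdot\mid O_l)$ and replace a small multiple of the sum of their laws by the same multiple for the rearranged tuples. This lowers the cost, a contradiction.

Equilibria with tight first $n$ marginals are tight by (2.1). Each point in the support of a weak limit is a limit of points of the supports, so (2.3) is preserved. For existence, approximate the $\mu_i$ by finitely supported measures, which have Fréchet barycenters. ∎

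## 3. Comparison with an arbitrary coupling

Fix an equilibrium $\pi$, and any random vector $(X_1,\dots,X_n,Z)$ with $X_i\sim\mu_i$. For each $i$, draw $\xi^i\in\Xi$ from the conditional law of $\pi$ given $x_i=X_i$. Every $\xi^i$ has law $\pi$, and its last coordinate $Y_i$ minimizes $w_i+c(X_i,\cdot)$. Put
$$s_i=c(X_i,Y_i),\qquad f_i=w_i(Y_i)+s_i,\qquad M=\max_if_i,$$
$$\kappa=1+\sum_i\lambda_ic(X_i,Z),\qquad U=2\kappa+\bar s-\bar f .$$

For any $z$, the gaps $w_j(z)+c(X_j,z)-f_j$ are nonnegative, with average $\sum_j\lambda_jc(X_j,z)-\bar f$. Taking $z=Z$ gives $\bar f\le\kappa-1$. Hence $U\ge\kappa+\bar s$ and $U\ge-\bar f$. By Assumption 2.1, for all $i,j,z$,
$$c(X_j,z)\le2c(X_i,z)+C\kappa,\qquad 0\le w_j(z)+c(X_j,z)-f_j\le C\bigl(U+c(X_i,z)\bigr).\tag{3.1}$$
Our aim is to bound $e$ in terms of $K$, where
$$e(t)=\mathbb E[U\wedge t;\ M\le t],\qquad K(t)=\mathbb E[\kappa\wedge t].$$

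### 3.1. Test functions

Let $A=2/\lambda^2$. Choose $t>0$, $m\ge A$, $\sigma\in(0,1]$ and a Borel function $\alpha:\Xi\to[0,1/2]$. With $L=mt$, define for real $u$
$$\rho(u)=\max(1,u/L),\qquad\tau(u)=At\rho(u)^\sigma,\qquad\beta(u)=\frac{\tau(u)}{L\rho(u)}=\frac Am\rho(u)^{\sigma-1}\le1 .$$
Since $\tau$ is constant below $L$ and $\tau(u)/u$ is nonincreasing for $u>0$,
$$\tau(u)-\tau(u')\le\beta(u)(u-u')\qquad(u'\le u).\tag{3.2}$$

For $\xi\in\Xi$ put
$$F_i=w_i(y)+c(x_i,y),\qquad b_i=w_i(y)+\alpha(\xi)c(x_i,y),\qquad h_i=\Bigl(1-\frac{\theta-b_i}{\tau(F_i)}\Bigr)_+ ,$$
where $\theta=\theta(\xi)$ is the unique number for which $\bar h=\lambda$. Then $h_i\le1$, so $\theta\ge b_i\ge w_i(y)$ for all $i$. Consequently $h_i\ge1-(\theta-b_i)/(At)$. Averaging and using $\bar b\ge0$ gives $\theta\ge(1-\lambda)At$.

Because every $\xi^i$ has law $\pi$, the variable
$$H=\sum_i\lambda_ih_i(\xi^i)-\lambda\le1$$
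has mean zero. We show that it is negative where $M\le t$ and $U$ is large compared with $\kappa\wedge t$, and never very positive.

**Lemma 3.1.** *If $M\le t$, then $AtH\le2(\kappa\wedge t)-\frac12(U\wedge t)$.*

*Proof.* Here $F_i(\xi^i)=f_i$, $\tau(f_i)=At$ and $b_i(\xi^i)\le f_i-s_i/2$. Thus
$$h_i(\xi^i)\le\Bigl(\lambda+\frac{f_i-s_i/2}{At}\Bigr)_+ .$$
If one of the brackets is negative, then $H\le(1-\lambda)(\lambda+1/A)-\lambda\le-1/A$. Otherwise $AtH\le\bar f-\bar s/2=\kappa+\bar f/2-U/2$. This is at most $2\kappa-U/2$, and also at most $t$. The claim follows in either case. ∎

Write $\rho_*=\rho(M)$ and $\beta_*=\beta(M)$. Given an index $k$, with $\xi^k=(x_1,\dots,x_n,y)$, set
$$B_i=c(X_i,y)-s_k,\qquad D_i=w_i(y)+c(X_i,y)-f_i\ge0,\qquad R_i=c(X_i,y)-c(x_i,y).$$

**Lemma 3.2.** *Let $\kappa<t$ and $H>0$. There is $k$ with $h_k(\xi^k)>0$ such that*
$$s_k+\max_jw_j(y)\le CL\rho_*,\qquad\rho_*\le C\rho(f_k),\tag{3.3}$$
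$$tH\le C\rho_*^{-\sigma}\max_i\Bigl[\bigl((C\beta_*+\alpha(\xi^k))R_i^+-D_i\bigr)_++B_i^+\Bigr].\tag{3.4}$$
*The constants do not depend on $t,m,\sigma,\alpha$.*

*Proof.* Let $I=\{i:h_i(\xi^i)>0\}$ and $\vartheta_i=\theta(\xi^i)+(1-\alpha(\xi^i))s_i$. For $i\in I$,
$$(1-h_i(\xi^i))\tau(f_i)=\vartheta_i-f_i .$$
Choose $k\in I$ with the least $\vartheta_k$, and write $\xi=\xi^k$, $\alpha=\alpha(\xi)$.

For $i\in I$ we have $\vartheta_k\le\vartheta_i<f_i+\tau(f_i)\le2L\rho(f_i)$. Also $s_k\le2\vartheta_k$ and $w_j(y)\le\vartheta_k$ for all $j$. By (3.1), $f_j\le w_j(y)+c(X_j,y)\le C(\vartheta_k+t)$. This proves (3.3), and also $\rho_*\le C\rho(f_i)$ for every $i\in I$.

Direct substitution gives
$$F_i(\xi)=f_i+D_i-R_i,\qquad\theta(\xi)-b_i(\xi)=\vartheta_k-f_i-D_i+(1-\alpha)B_i+\alpha R_i .$$
Hence for $i\in I$
$$(1-h_i(\xi))\,\tau(F_i(\xi))\le(1-h_i(\xi^i))\,\tau(f_i)-D_i+B_i^++\alpha R_i^+ .$$
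By (3.2), $\tau(f_i)-\tau(F_i(\xi))\le\beta(f_i)R_i^+$. Therefore
$$\tau(f_i)\bigl(h_i(\xi^i)-h_i(\xi)\bigr)\le(\beta(f_i)+\alpha)R_i^+-D_i+B_i^+ .$$
Since $\bar h(\xi)=\lambda$, we have $H\le\sum_{i\in I}\lambda_i(h_i(\xi^i)-h_i(\xi))$. As $\rho(f_i)$ is comparable to $\rho_*$ on $I$, (3.4) follows. ∎

### 3.2. Iteration over scales

Put $Q=U\wedge L\rho_*$. In the situation of Lemma 3.2, (3.1) and (3.3) give $c(X_i,y)\le CQ$ for all $i$. In particular $s_k\le CQ$.

**Lemma 3.3.** *Let $\epsilon\ge0$. Suppose that for all large $m$ and all $t$ one can choose $\sigma,\alpha$ so that, whenever $\kappa<t$ and $H>0$,*
$$tH\le C_m\kappa+C(m\rho_*)^{-1-\epsilon}Q.\tag{3.5}$$
*If $0<\gamma<1+\epsilon$ and $\omega(t)=\sup_{u\ge t}e(u)/u^\gamma$ is finite, then $\omega(t)\le C_\gamma\sup_{u\ge t}K(u)/u^\gamma$.*

*Proof.* As $H\le1$, inequality (3.5) holds everywhere once $\kappa$ is replaced by $\kappa\wedge t$. Use it on $\{M>t\}$, and Lemma 3.1 on $\{M\le t\}$. Take expectations, splitting according to $2^{j-1}<\rho_*\le2^j$. Since $\mathbb EH=0$,
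$$e(t)\le C_mK(t)+C\sum_{j\ge0}(2^jm)^{-1-\epsilon}e(2^jmt)\le C_mK(t)+C_\gamma m^{\gamma-1-\epsilon}t^\gamma\omega(t).$$
Fix $m$ with $C_\gamma m^{\gamma-1-\epsilon}\le1/2$. Apply the inequality at every $u\ge t$, divide by $u^\gamma$ and take the supremum. ∎

**Theorem 3.4.** *Suppose $\mathbb E\kappa<\infty$ and $\int c(x,x_0)^\delta d\mu_i<\infty$ for all $i$ and some $\delta\in(0,1)$. Then $\mathbb EU<\infty$.*

*Proof.* Take $\sigma=1$ and $\alpha=0$, so that $\beta_*=A/m$. We have $R_i\le c(X_i,y)\le CQ$, and $B_i\le s_k/m+C_m\kappa$ by Assumption 2.1. So (3.4) yields (3.5) with $\epsilon=0$.

Since $U=2\kappa-\sum_i\lambda_iw_i(Y_i)$, (2.1) and (2.2) give $\mathbb EU^\delta<\infty$. Thus $e(u)\le u^{1-\delta}\,\mathbb EU^\delta$. Lemma 3.3 with $\gamma=1-\delta$ gives $e(t)\le C_\delta\,\mathbb E\kappa$ for all $t$. Let $t\to\infty$. ∎

## 4. The case of $\mathbb R^d$

In this section $c(x,y)=|x-y|^p$ with $p>1$, and $S(\xi)=\max_jc(x_j,y)$. Smoothness of the cost makes $R_i$ small whenever $D_i$ is small, and this removes the need for moments.

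**Lemma 4.1.** *For any $k$ and $i$, put $\Sigma=S(\xi^k)+c(X_i,y)$. Then $S(\xi^k)\le CU$, and*
$$R_i\le CD_i^{1-1/p}c(X_i,y)^{1/p}\quad(p\le2),\qquad R_i\le C\sqrt{D_i\Sigma}\quad(p>2).$$

*Proof.* Let $G_j=\nabla_yc(x_j,y)$ and $G=\nabla_yc(X_i,y)$, so that $\sum_j\lambda_jG_j=0$. The first-order Taylor remainders of these $n+1$ functions of $y$ are at most $Cq(h)$. Here $q(h)=|h|^p$ if $p\le2$, and $q(h)=\Sigma^{1-2/p}|h|^2$ if $p>2$ and $|h|^p\le\Sigma$. By Definition 2.2,
$$\lambda_i\bigl(w_i(y+h)-w_i(y)\bigr)\le\sum_{j\ne i}\lambda_j\bigl(c(x_j,y+h)-c(x_j,y)\bigr)\le-\lambda_iG_i\cdot h+Cq(h).$$
Since $w_i+c(X_i,\cdot)\ge f_i$, it follows that $0\le D_i+(G-G_i)\cdot h+Cq(h)$. Optimizing in $h$ gives
$$|G-G_i|\le CD_i^{1-1/p}\quad(p\le2),\qquad|G-G_i|\le CD_i^{1/2}\Sigma^{1/2-1/p}\quad(p>2).\tag{4.1}$$
For $p>2$ the optimal $h$ is admissible after enlarging $C$, because $|G-G_i|\le2p\Sigma^{1-1/p}$.

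Now $c(X_i,y)=(|G|/p)^{p/(p-1)}$, and likewise for $x_i$. By convexity, $R_i\le Cc(X_i,y)^{1/p}|G-G_i|$, which gives the bounds on $R_i$.

Finally, $D_i+c(X_i,y)\le CU$ by (3.1). Choose $i$ with $c(x_i,y)=S(\xi^k)$. Then (4.1) and $|G_i|\le|G|+|G-G_i|$ give $S(\xi^k)\le CU$. ∎

**Theorem 4.2.** *For every equilibrium, every coupling and every $t>0$, one has $e(t)\le CK(t)$.*

*Proof.* It is enough to verify (3.5) with some $\epsilon>0$. Indeed, $e(u)\le u$ and $K(u)/u$ is nonincreasing, so Lemma 3.3 then applies with $\gamma=1$.

Take $\sigma=1-1/(2p)$. We have $B_i\le C(\kappa^{1/p}s_k^{1-1/p}+\kappa)$, so by Young's inequality
$$\rho_*^{-\sigma}B_i^+\le C_m\kappa+m^{-2}\rho_*^{-\sigma p/(p-1)}s_k,\qquad\frac{\sigma p}{p-1}>1 .$$
Moreover $\rho_*^{-\sigma}\beta_*=A/(m\rho_*)$ and $\beta_*\le A(m\rho_*)^{\sigma-1}$. In view of (3.4), it remains to choose $\alpha$ so that, for some $r>1$,
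$$(C\beta_*+\alpha(\xi^k))R_i^+-D_i\le C\beta_*^rQ.\tag{4.2}$$

If $p\le2$, take $\alpha=0$. Lemma 4.1 and Young's inequality give (4.2) with $r=p$.

Let $p>2$. The left side of (4.2) is then at most $C(\beta_*+\alpha(\xi^k))^2\Sigma$. For a tuple, write $S=S(\xi)$ and $W=\max_jw_j(y)$. Call it *stiff* if $S\ge L$ and $W\le\beta(S)^{2/3}S$. Put $\alpha=8\lambda^{-1}\beta(S)^{2/3}$ on stiff tuples and $\alpha=0$ on the others. For large $m$ we have $\alpha\le1/2$.

*Suppose $\xi^k$ is stiff.* Then $|w_j(y)|\le W/\lambda$ for all $j$, $f_k\le2S$, and $\tau(f_k)\le2\beta(S)S$. Since $h_k(\xi^k)>0$, we have $b_k+\tau(f_k)>\max_jb_j$. Hence
$$\alpha(S-s_k)\le2W/\lambda+\tau(f_k)\le\alpha S/2 .$$
Thus $S\le2s_k$ and $\Sigma\le CQ$. By (3.3), $\rho_*\le C\rho(S)$, so $\alpha\le C\beta_*^{2/3}$. This gives (4.2) with $r=4/3$.

*Suppose $\xi^k$ is not stiff.* Write $S=aL\rho_*$. If $a>1$, then $\beta(S)\ge\beta_*a^{-1/4}$ and $\beta(S)^{2/3}S<W\le CL\rho_*$. So in all cases $a\le C\beta_*^{-4/5}$. Together with $S\le CU$, this gives $\Sigma\le C\beta_*^{-4/5}Q$. Hence (4.2) holds with $r=6/5$. ∎

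## 5. Fréchet barycenters without moments

### 5.1. Optimality and uniqueness

**Theorem 5.1.** *Let $\mu_1,\dots,\mu_n$ belong to one class, and assume one of the following:*

*(i) $\int c(x,x_0)^\delta d\mu_i<\infty$ for all $i$ and some $\delta>0$;*

*(ii) $\mathcal X=\mathbb R^d$ and $c=|x-y|^p$ with $p>1$.*

*Then every equilibrium minimizes $\int\sum_i\lambda_ic(x_i,y)\,d\pi$ among laws with first $n$ marginals $\mu_i$. Thus equilibrium barycenters and Fréchet barycenters coincide.*

*Proof.* Let $(X_1,\dots,X_n,Z)$ be any competitor of finite cost. One exists because the measures share a class. By Theorem 3.4 or Theorem 4.2, $\mathbb EU<\infty$.

By (3.1), $w_i(Y_i)-w_i(Y_1)$ is integrable. Its two terms have the same law, so it has mean zero: truncate both terms and use dominated convergence, as in [7, 11]. Since $\sum_i\lambda_iw_i(Y_1)=0$, the variable $\bar f-\bar s=\sum_i\lambda_iw_i(Y_i)$ also has mean zero. Therefore
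$$\int\sum_i\lambda_ic(x_i,y)\,d\pi=\mathbb E\bar s=\mathbb E\bar f\le\mathbb E\sum_i\lambda_ic(X_i,Z).\qquad∎$$

**Corollary 5.2.** *For $c=|x-y|^p$, $p>1$, every $c_*$-cyclically monotone plan is optimal, whatever its marginals.*

*Proof.* If all plans have infinite cost, there is nothing to prove. Otherwise the marginals share a class. Attach to the plan a Borel choice of the minimizer $y$, and apply Lemma 2.3 and Theorem 5.1. ∎

For $p=2$ this is the problem of Gangbo and Święch [13]; for other $p$ see [14]. To compare measures in different classes, let $J_t$ denote the transportation cost associated with $c\wedge t$.

**Theorem 5.3.** *Let $c=|x-y|^p$ on $\mathbb R^d$, $p>1$. Suppose that one of the $\mu_i$ is absolutely continuous and*
$$\liminf_{t\to\infty}\frac1{\log t}\sum_iJ_t(\mu_i,\mu_1)=0.\tag{5.1}$$
*Then the equilibrium barycenter is unique.*

Condition (5.1) restricts only the differences between the measures. It holds if $\mu_i$ is the law of $V+V_i$, where $V$ is arbitrary and $\mathbb P(|V_i|>r)=o(r^{-p})$.

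*Proof.* Let $\pi,\pi'$ be equilibria with potentials $w,w'$, and put $v=w-w'$. Given $t$, couple each $X_i$ with $Z=X_1$ optimally for $J_t$. Then $K(t)\le1+\sum_iJ_t(\mu_i,\mu_1)$. Carry out the construction of Section 3 for both equilibria, with conditionally independent draws, and mark the second by primes. The variable
$$G_i=v_i(Y_i')-v_i(Y_i)=\bigl[w_i(Y_i')+c(X_i,Y_i')-f_i\bigr]+\bigl[w_i'(Y_i)+c(X_i,Y_i)-f_i'\bigr]$$
is nonnegative, and its law does not depend on $t$.

Define the size of a tuple by
$$N(\xi)=\max_j|w_j(y)|+\max_j|w'_j(y)|+S(\xi).$$
Let $N_-$ and $N_+$ be the least and greatest sizes of the $2n$ tuples $\xi^i,\xi'^i$. By (3.1) and Lemma 4.1, each of these sizes is within $C(U+U')$ of $\max_j|f_j|+\max_j|f'_j|$.

If $N_-\le t$ and $\kappa\le t$, then $M,M'\le Ct$, by (3.1) at the last coordinate of the smallest tuple. Hence Theorem 4.2 gives
$$\mathbb E[(N_+-N_-)\wedge t;\ N_-\le t]\le t\,\mathbb P(\kappa>t)+Ce(Ct)+Ce'(Ct)\le CK(t).\tag{5.2}$$

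For each $r$, the variable $\sum_i\lambda_iv_i(Y_i)\mathbf 1\{N(\xi^i)\le r\}$ is bounded by $r$. It has mean zero, because $\bar v=0$ and all $\xi^i$ have the same law. The same is true with primes. Subtracting,
$$\mathbb E[\bar G;\ N_+\le r]\le2r\,\mathbb P(N_-\le r<N_+).$$
Integrate against $dr/r$ over $[r_0,t]$ and use (5.2):
$$\log(t/r_0)\,\mathbb E[\bar G;\ N_+\le r_0]\le CK(t).$$
Letting $t\to\infty$ along a sequence given by (5.1), we obtain
$$\mathbb E[G_i\wedge1]\le n\pi(N>r_0)+n\pi'(N>r_0).$$
As $r_0$ is arbitrary, $G_i=0$ almost surely. So both $Y_i$ and $Y_i'$ minimize $w_i+c(X_i,\cdot)$.

For each integer $l$, the function $x\mapsto\inf_{|z|\le l}(w_i(z)+c(x,z))$ is locally Lipschitz. Where it is differentiable, its gradient equals $\nabla_xc(x,z)$ for every minimizer $z$, and this determines $z$. Thus $w_i+c(x,\cdot)$ has at most one minimizer for Lebesgue-almost every $x$. Taking $i$ with $\mu_i$ absolutely continuous gives $Y_i=Y_i'$ almost surely. ∎

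### 5.2. Consistency of barycenters

Combining these results with Theorem 2.4 answers the questions of the introduction.

**Corollary 5.4 (stability and law of large numbers).** *Let $\mu_i^k\rightharpoonup\mu_i$ for every $i$, and let $\nu^k$ be a Fréchet barycenter of $(\mu_i^k)_i$.*

1. *Under the hypotheses of Theorem 5.1, $\{\nu^k\}$ is weakly precompact and all its partial limits are Fréchet barycenters of $(\mu_i)_i$.*
2. *Under the hypotheses of Theorem 5.3, $\nu^k$ converges weakly to the unique equilibrium barycenter.*

*In particular, these conclusions hold almost surely when $\mu_i^k$ is the empirical measure of $k$ independent observations from $\mu_i$.*

**Remark 5.5.** Every equilibrium barycenter is a limit of such a sequence $\nu^k$. To see this, condition $\pi$ on large compact sets and apply Theorem 5.1(i). So any extension of the Fréchet barycenter whose graph is weakly closed must include all equilibrium barycenters.

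## 6. Sharpness of the assumptions

Both constructions use an infinite cycle of geometrically decreasing masses, a mechanism found in [10, 11].

### 6.1. The moment condition

**Theorem 6.1.** *Let $\Phi\ge1$ be nondecreasing, with $\log\Phi(t)=o(\log t)$. There are a space and a cost as in Subsection 2.1, and three measures in one class with $\int\Phi(c(x,x_0))\,d\mu_i<\infty$, that have an equilibrium barycenter at infinite cost from them.*

*Proof.* Use equal weights. Choose $T_1=1$ and $T_k\ge100T_{k-1}$, with $T_k/T_{k-1}\to\infty$ so slowly that $\sum_k2^{-k}\Phi(3T_k)<\infty$.

The space is discrete and divided into levels, with indices $i,j,l\in\{1,2,3\}$. Level 1 is the point $x_0$, also denoted $z^1_{j,j}$ for every $j$. An even level $k$ consists of three points $u^k_l$. An odd level $k\ge3$ consists of three *clusters* $\{z^k_{l,1},z^k_{l,2},z^k_{l,3}\}$. Every other point is a cluster by itself.

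The cost is $1$ between distinct points of a cluster, and $10T_k$ between different clusters of level $k$. For $x$ of level $k$ and $y$ of a lower level, put
$$c(x,y)=3T_k,\quad c(y,x)=T_k+10T_{k-1}\quad(k\text{ even}),$$
$$c(x,y)=T_k,\quad c(y,x)=5T_k\quad(k\text{ odd}).$$
There are two exceptions. For $j\ne l$, the costs $c(z^{k-1}_{j,j},u^k_l)$ ($k$ even) and $c(z^k_{l,j},u^{k-1}_j)$ ($k$ odd) equal $T_k-10T_{k-1}$.

We check Assumption 2.1. Let $k$ be the top level among $x,x',y$. Suppose $x,x'$ lie in different clusters and one of them has level $k$. Then $c(x,y)\le10T_k$, while $c(x,z)+c(x',z)\ge T_k/2$ for every $z$. In the other cases, either all three points share a cluster, or $c(x,y)-c(x',y)\le20T_{k-1}$ and $c(x',y)\ge T_k/2$. The assumption follows in each case.

Let $\pi$ give mass proportional to $2^{-k}$ to each of the following tuples:

- for even $k$ and each $l$: $y=x_l=u^k_l$, and $x_j=z^{k-1}_{j,j}$ for $j\ne l$;
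- for odd $k\ge3$ and each pair $j\ne l$: $x_j=z^k_{l,j}$, and all other coordinates equal $u^{k-1}_j$.

The three marginals give equal mass to each cluster, proportional to $2^{-k}$ at level $k$. So they share a class and have the stated moment. The last marginal charges only even levels, so its cost from $\mu_i$ is infinite.

It remains to exhibit potentials. Let $w_i(x_0)=0$. At $u^k_l$, let $w_l=2T_k$ and $w_i=-T_k$ for $i\ne l$. On the $l$-th cluster of an odd level, let $w_l=-4T_k$ and $w_i=2T_k$ for $i\ne l$.

Take an atom $x$ of $\mu_i$ at level $k$, and consider $w_i+c(x,\cdot)$. It is at least $6T_k$ at every point of level $\ge k$ that is outside the cluster of $x$ and is not paired with $x$ by $\pi$. For the remaining points:

- If $x=z^k_{i,i}$, the paired points give $-10T_k$, and all levels $\le k$ give at least $-4T_k$.
- If $x=u^k_l$, the paired point is $x$ itself and gives at most $2T_k$. Lower levels give at least $3T_k-4T_{k-1}$.
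- If $x=z^k_{l,i}$ with $l\ne i$, the paired point gives $T_k-8T_{k-1}$. Other lower points give at least $T_k-4T_{k-1}$, and the cluster of $x$ gives at least $2T_k$.

Thus $\pi$ is an equilibrium. ∎

### 6.2. The logarithmic threshold

**Lemma 6.2.** *There are sets $Q_1,Q_2,Q_3\subset\mathbb R$, bounded away from zero and with boundedly many points in each dyadic shell, having the following properties. Let $\Gamma$ be the set of $a\in Q_1\times Q_2\times Q_3$ with $a_1+a_2+a_3=0$.*

*(a) On $\Gamma$ the numbers $|a_i|$ are comparable. Off $\Gamma$ one has $\max_i|a_i|\le C|a_1+a_2+a_3|$.*

*(b) There are $a^*\in\Gamma$ and functions $u_i$ on $Q_i$, with $|u_i(b)|\le Cb^2$, such that $\sum_iu_i(a_i)=\mathbf 1\{a=a^*\}$ on $\Gamma$.*

*(c) There are probability measures $\gamma^\pm$ on $\Gamma$ with common marginals $\chi_i$, such that $\chi_i(b)\le Cb^{-2}$ and $\gamma^+(a^*)>0=\gamma^-(a^*)$.*

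*Proof.* For a progression $P=(b,b+\ell,b+2\ell)$ put $\Delta_P=\delta_b-2\delta_{b+\ell}+\delta_{b+2\ell}$. Let
$$P_0=(4,5,6),\quad P_1=(2,3,4),\quad P_2=(2,4,6),\quad P_3=(3,5,7),\quad P_4=(4,7,10).$$
Let $\mathcal F$ consist of $P_0$ and all $2^kP_j$ with $k\ge0$, $1\le j\le4$. Comparing coefficients,
$$4\Delta_{P_0}-\Delta_{2P_0}=2\Delta_{P_1}-3\Delta_{2P_1}-2\Delta_{P_2}-\Delta_{2P_2}+4\Delta_{P_3}+2\Delta_{P_4}.$$
Dilate this by $2^k$, multiply by $4^{-k-1}$ and sum over $k\ge0$. The left side telescopes, so $\sum_{P\in\mathcal F}m_P\Delta_P=0$ with $m_{P_0}=1$ and $|m_{2^kP_j}|\le C4^{-k}$.

Define $u(2^k)=u(3\cdot2^k)=0$, $u(5\cdot2^k)=-4^k/2$ and $u(7\cdot2^k)=-4^k$. Then $\int u\,d\Delta_P$ equals $1$ for $P=P_0$ and $0$ for all other $P\in\mathcal F$.

Choose $\theta_0,\dots,\theta_4$ so that they and $1$ are linearly independent over $\mathbb Q$. For $P=2^kP_j=(b,b+\ell,b+2\ell)$ in $\mathcal F$, put $\theta_P=2^k\theta_j$ and
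$$a^{P,r,s}=\bigl(\theta_P+r\ell,\ \ b-\theta_P+s\ell,\ \ -b-(r+s)\ell\bigr),\qquad r,s\in\{0,1\}.$$
Let $Q_i$ be the set of all $i$-th coordinates. By independence, $\Gamma$ consists exactly of these triples. Moreover, no sum of one or two coordinates of a point of $Q_1\times Q_2\times Q_3$ vanishes.

The first claim of (a) is clear. Suppose the second fails along a sequence of triples, and write $a_i=2^{k_i}q_i$ with $q_i$ in a finite set. Along a subsequence the $q_i$ are constant, and each $\max_jk_j-k_i$ is constant or tends to infinity. The coordinates for which it is constant must sum to zero. This is impossible for one or two coordinates, and for three it puts the triple in $\Gamma$.

For (b), take $a^*=a^{P_0,1,1}$. Give $u_1,u_2,u_3$ at the three coordinates of $a^{P,r,s}$ the values
$$u(b)-u(b+r\ell),\qquad-u(b+s\ell),\qquad u(b+(r+s)\ell).$$
Their sum is $rs\int u\,d\Delta_P$.

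For (c), the signed measure $\sum_{P,r,s}(-1)^{r+s}m_P\,\delta_{a^{P,r,s}}$ has three zero marginals. Normalize its positive and negative parts. ∎

**Theorem 6.3.** *Let $c=|x-y|^2$, $d\ge2$ and $n\ge3$, with arbitrary weights. There are measures $\mu_i$ with smooth positive densities and $\mu_i(|x|>r)=O(r^{-2})$ with the following property. If $\nu_N$ is any Fréchet barycenter of the empirical measures of independent samples of size $N$ from the $\mu_i$, then almost surely $\nu_N$ has no weak limit.*

The tail bound gives $J_t(\mu_i,\mu_1)=O(\log t)$, and a dilation makes $\limsup J_t/\log t$ as small as we like. So the zero in (5.1) cannot be replaced by any positive number, either in Theorem 5.3 or in Corollary 5.4.

*Proof.* Let $e_1,e_2,e_3$ be unit vectors with sum zero. Let $\mu_i$ be the law of $\lambda_i^{-1}(T_ie_i+\epsilon\zeta_i)$. Here $T_i\sim\chi_i$ for $i\le3$, the term $T_ie_i$ is absent for $i>3$, and $\zeta_i$ is an independent standard Gaussian vector. The number $\epsilon\in(0,1)$ is chosen below, and the constants do not depend on it.

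Fix a sign. Let $\gamma$ be $\gamma^\pm$ restricted to $\{\max_i|a_i|\le2^k\}$, with marginals $\gamma_i$, where $k=k(N)\to\infty$ will be specified. Let $\hat\chi_i$ be the empirical law of $T_i$. Let $\Omega_N^\pm$ be the event that
$$\sum_bb^2|\hat\chi_i(b)-\gamma_i(b)|\le\epsilon\qquad(i=1,2,3),\tag{6.1}$$
and that the empirical means of all $|T_i|^{3/2}$ and $|\zeta_i|^3$ exceed their finite expectations by at most one.

*Step 1: the barycenter on $\Omega_N^\pm$.* In this step, expectations refer to couplings of the samples. The measure $\nu_N$ is the law of $Y=\sum_iT_ie_i+\epsilon\sum_i\zeta_i$ under a coupling that maximizes $\mathbb E|Y|^2$. We have
$$\Bigl|\sum_iT_ie_i\Bigr|^2=\frac32\sum_iT_i^2-\frac12\Bigl(\sum_iT_i\Bigr)^2 .$$
By Hölder's inequality, the Gaussian terms change $\mathbb E|Y|^2$ by at most $C\epsilon$ under any coupling. So the optimal coupling minimizes $\mathbb E(\sum_iT_i)^2$ up to $C\epsilon$.

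To bound this minimum, multiply $\gamma(a)$ by $1\wedge\min_i\hat\chi_i(a_i)/\gamma_i(a_i)$. The result lives on $\Gamma$, and its marginals are at most $\hat\chi_i$. By (6.1) and comparability of the coordinates, the remaining masses have second moments at most $C\epsilon$. Coupling them arbitrarily shows that the minimum is at most $C\epsilon$. Hence $\mathbb E(\sum_iT_i)^2\le C\epsilon$ for the optimal coupling too.

By Lemma 6.2(a,b), $\mathbb P(T\notin\Gamma)\le C\epsilon$ and
$$\Bigl|\sum_iu_i(T_i)-\mathbf 1\{T=a^*\}\Bigr|\le C\Bigl(\sum_iT_i\Bigr)^2 .$$
The mean of $\sum_iu_i(T_i)$ depends only on the $\hat\chi_i$. By (6.1), it is within $C\epsilon$ of $\sum_i\int u_i\,d\gamma_i=\gamma(a^*)$.

The points $\sum_ia_ie_i$ with $a\in\Gamma$ are distinct and do not accumulate. Fix a bounded Lipschitz function $\psi$ equal to $1$ at the point given by $a^*$ and to $0$ at the others. For large $N$ we obtain
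$$\Bigl|\int\psi\,d\nu_N-\gamma^\pm(a^*)\Bigr|\le C\epsilon\qquad\text{on }\Omega_N^\pm .$$
Fix $\epsilon$ so that the right side is less than $\gamma^+(a^*)/4$.

*Step 2: $\liminf_N\mathbb P(\Omega_N^\pm)>0$.* The moment conditions hold with probability tending to one, and the samples are independent. So it suffices to treat (6.1) for one $i$.

Let $\Lambda$ be a large constant, and choose $k$ with $\Lambda\le N4^{-k}<4\Lambda$. We have $\gamma_i\le\chi_i$, with equality for $|b|\le2^k/C_0$, where $C_0$ is the comparability constant in Lemma 6.2(a). Call the atoms with $|b|>2^k/C_0$ *outer*. Their total $\chi_i$-mass $q$ is at most $C\Lambda/N$, and $\gamma_i$ charges boundedly many of them.

Consider the event that each outer atom $b$ is drawn exactly $N_b=\lfloor N\gamma_i(b)\rfloor$ times. Put $N'=\sum_bN_b\le C\Lambda$. Since $(N\chi_i(b))^{N_b}\ge N_b!$, the multinomial formula shows that this event has probability at least
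$$(1-N'/N)^{N'}(1-q)^N,$$
which stays bounded away from zero.

On this event the outer atoms contribute at most $C4^k/N\le C/\Lambda$ to (6.1). Conditionally on it, the count of any other atom is binomial with parameters $N-N'$ and $\chi_i(b)/(1-q)$. So the expected contribution of these atoms is at most
$$C\sum_{|b|\le2^k}b^2\Bigl(\sqrt{\chi_i(b)/N}+\Lambda\chi_i(b)/N\Bigr)\le C\Lambda^{-1/2}+Ck\Lambda/N .$$
For large $\Lambda$, Markov's inequality gives (6.1) with conditional probability at least $1/2$ for all large $N$.

*Step 3.* The event that $\Omega_N^\pm$ occurs infinitely often has positive probability, and it is invariant under finite permutations of the observations. By the Hewitt–Savage law it has probability one. Therefore, almost surely,
$$\liminf_N\int\psi\,d\nu_N\le\tfrac14\gamma^+(a^*)<\tfrac34\gamma^+(a^*)\le\limsup_N\int\psi\,d\nu_N.\qquad∎$$

We have not determined whether (5.1) is sharp for $p\ne2$, nor whether the example of Theorem 6.1, whose cost is not symmetric, can be realized with a power of a metric.

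## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43 (2011), 904–924.

[2] T. Le Gouic and J.-M. Loubes. Existence and consistency of Wasserstein barycenters. *Probab. Theory Related Fields* 168 (2017), 901–917.

[3] A. Kroshnin. Fréchet barycenters in the Monge–Kantorovich spaces. arXiv preprint, 2017.

[4] R. J. McCann. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80 (1995), 309–323.

[5] W. Gangbo and R. J. McCann. The geometry of optimal transportation. *Acta Math.* 177 (1996), 113–161.

[6] A. Pratelli. On the sufficiency of $c$-cyclical monotonicity for optimality of transport plans. *Math. Z.* 258 (2008), 677–690.

[7] W. Schachermayer and J. Teichmann. Characterization of optimal transport plans for the Monge–Kantorovich problem. *Proc. Amer. Math. Soc.* 137 (2009), 519–529.

[8] C. Griessler. $c$-cyclical monotonicity as a sufficient criterion for optimality in the multi-marginal Monge–Kantorovich problem. *Proc. Amer. Math. Soc.* 146 (2018), 4735–4740. Numbering as in arXiv:1601.05608.

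[9] L. De Pascale and A. Kausamo. Sufficiency of $c$-cyclical monotonicity in a class of multimarginal optimal transport problems. arXiv:2212.08375.

[10] M. Petrache. Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows. arXiv:1903.09817.

[11] G. Simons. An unexpected expectation. *Ann. Probab.* 5 (1977), 157–158.

[12] G. Carlier and I. Ekeland. Matching for teams. *Econom. Theory* 42 (2010), 397–418.

[13] W. Gangbo and A. Święch. Optimal maps for the multidimensional Monge–Kantorovich problem. *Comm. Pure Appl. Math.* 51 (1998), 23–45.

[14] C. Brizzi, G. Friesecke and T. Ried. $p$-Wasserstein barycenters. arXiv:2405.09381.
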